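# The Output Distribution of Finite-Precision Gram-Schmidt Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gram-Schmidt Walk is often used as a sampler, and statistical inference from its output depends on the distribution it samples. Its subgaussian guarantee is known to survive errors of size $1/\mathrm{poly}(n)$. We ask whether the distribution itself survives, and show that it need not. There are inputs with smallest singular value at least $n^{-2}$ on which freezing coordinates within $2^{-cn\log n}$ of the boundary moves the output law by $0.99$ in total variation. We prove a matching upper bound, governed by the product of all the singular values. For inputs with $d$ covariates and robustness parameter $\phi$, $O(d\log(n/\phi))$ bits of accuracy always suffice. This is optimal when $\phi\le n^{-3}$ and $d$ exceeds a constant. Finally, the bad inputs are fragile. After a small random perturbation of the start or of the column lengths, logarithmic accuracy suffices for the finite-precision walk to return, with high probability, the very same coloring as the exact walk with the same seed.

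## 1 Introduction

Given a matrix $B=[b_1,\dots,b_n]$ with $\|b_i\|_2\le1$ and a point $z_0\in[-1,1]^n$, the Gram-Schmidt Walk of Bansal et al. (2019) samples a coloring $z\in\{\pm1\}^n$ for which $B(z-z_0)$ is small. Harshaw et al. (2024) proved that this vector is 1-subgaussian and used the walk to assign treatments in randomized experiments. In that application the law of $z$ is the experimental design. The variance of the usual treatment effect estimator depends on the correlations $\mathbb E[z(i)z(j)]$, and a randomization test depends on the whole law.

Anand, van den Brand and Chen (2026) introduced a model of the walk in finite precision. They observed that a small error can change which coordinate freezes, and hence every later least-squares problem. They therefore proved concentration for the perturbed walk directly, without comparing it with an exact run. This leaves a natural question: *does the finite-precision walk sample approximately the same distribution as the exact walk, and how many bits does that take?*

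We answer this question in their model.

1. **Worst-case guarantees.** We bound the total variation distance between the two output laws for every input of full column rank. A matching construction shows that $\Theta(n\log n)$ bits of accuracy are necessary and sufficient on inputs with smallest singular value at least $n^{-2}$. Concentration needs only $O(\log n)$ bits. The construction uses the standard start $z_0=0$, random pivots, and an ordinary freezing tolerance as its only error.
2. **Smoothed guarantees.** If the start or the column lengths are slightly randomized, logarithmic accuracy suffices for the two walks to make identical decisions at every step, with high probability. The numerical errors may be adversarial and may depend on the perturbed input.

### 1.1 Related Works

**Gram-Schmidt walk.** The closest work is Anand, van den Brand and Chen (2026). Their upper bound controls the moment generating function, and their lower bound concerns the mean under errors of inverse-polynomial size. We know of no earlier bound on the distance between the finite-precision and exact laws. Chatterjee, Dey and Goswami (2023) couple the exact walk to a simpler process through shared uniform variables in order to prove a central limit theorem. Our Lemma 3.1 rests on the orthogonality of least-squares residuals, which also underlies the analyses of Bansal et al. and Harshaw et al. Similar geometry connects GPTQ to Babai's algorithm (Chen et al., 2025).

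**Finite precision and numerical stability.** Our results parallel those for Gaussian elimination with partial pivoting, where errors can grow exponentially on well-conditioned inputs (Wilkinson, 1961) but rarely do. Anand and Chen (2026) use dithered rounding to couple a different discrepancy algorithm to an exact reference process. Kumabe and Yoshida (2023) study the Lipschitz continuity of randomized algorithms on graphs.

**Smoothed analysis.** Theorem 2.5 is a smoothed bound in the sense of Spielman and Teng (2004). The use of random shifts to stabilize discrete decisions is familiar from Saks and Zhou (1999), and our deferred-decision argument is in the style of Beier and Vöcking (2006). The determinant telescoping in Appendix B.1 is borrowed from the analysis of linear bandits (Abbasi-Yadkori et al., 2011).

## 2 Preliminaries and Notation

Throughout, $n\ge2$, and $B$ has full column rank and columns of norm at most one. We fix a lower bound $0<\sigma\le\sigma_{\min}(B)$, so that $\sigma\le1$. We write $B_S$ for the submatrix of columns in $S$, and $B_S^\dagger$ for its pseudoinverse. Logarithms are in base 2.

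**Gram-Schmidt Walk.** Draw a uniformly random order $\pi$ of $[n]$. At a state $z_t$, coordinate $i$ is *active* if $|z_t(i)|<1$ and *frozen* otherwise. The *pivot* $p$ is the first active coordinate in $\pi$. This is equivalent to drawing a new uniform pivot whenever the old one freezes.

The direction $u_t$ minimizes $\|Bu\|_2$ among vectors that vanish on frozen coordinates and satisfy $u(p)=1$. Let $[-\delta_t^-,\delta_t^+]$ be the set of $\delta$ for which $z_t+\delta u_t\in[-1,1]^n$. The walk moves to $z_t+\delta_t^+u_t$ with probability $\delta_t^-/(\delta_t^++\delta_t^-)$, and to $z_t-\delta_t^-u_t$ otherwise. It reaches a coloring $z$ within $n$ steps.

**Design matrices.** Let $\mathcal B(n,d,\phi)$ be the class of matrices with $n$ columns of norm at most one for which $B^\top B-\phi I$ is positive semidefinite of rank at most $d$. It contains the matrices of Harshaw et al. with $d$ covariates and robustness parameter $\phi$. For $d=n$, it is the class of all inputs with $\sigma_{\min}(B)\ge\sqrt\phi$.

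**Finite precision.** The model of Section 3 has a least-squares error $\varepsilon_{LS}$, an update error $\varepsilon_{iter}$, and a sampling error $\varepsilon_{pr}$. A walk has *accuracy $L$* if all three are at most $2^{-L}$. We write $\hat z$ for its output. The following known result, which we use only for comparison, shows that accuracy $O(\log n)$ preserves concentration.

**Theorem 2.1** (Anand, van den Brand and Chen, 2026, Theorem 2.3). *For all $v$,*
$$\mathbb E\exp\langle B(\hat z-z_0),v\rangle\le\exp\big(\tfrac12\|v\|_2^2+a\|v\|_2\big),$$
*where $a=n^{3/2}(2\varepsilon_{pr}+\varepsilon_{iter})+2n\varepsilon_{LS}+n(n+1)\varepsilon_{iter}$.*

Their Appendix B.3 converts accuracy into floating-point precision for backward stable solvers, at an additive cost logarithmic in the condition number and the solver's stability constant.

### 2.1 Technical Contributions

Define the accumulated error and the growth factor by
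$$\eta=\frac{2n\varepsilon_{LS}+n^2\varepsilon_{iter}}{\sigma},\qquad G=\prod_{i=1}^n\frac{\sigma_i(B)}{\sigma}.$$
We write $d_{TV}(\hat z,z)$ for the total variation distance between the laws of $\hat z$ and $z$.

**Theorem 2.2** (Worst-case stability). *For every start $z_0$ and every finite-precision walk,*
$$d_{TV}(\hat z,z)\le n\varepsilon_{pr}+7n^2G^3\eta .$$

The bound requires no separation between freezing events. However, $G$ can be exponential in $n$, and our next theorem shows that this is unavoidable.

The *snapping walk* with tolerance $\tau$ performs exact steps. After each step, it replaces every coordinate satisfying $1-|z(i)|<\tau$ by its sign. It is a finite-precision walk with $\varepsilon_{iter}=\tau$ and $\varepsilon_{LS}=\varepsilon_{pr}=0$.

**Theorem 2.3** (Lower bound). *There are universal constants $c,d_0>0$ with the following property. Let $n\ge d\ge d_0$ and $0<\phi\le1/(4d^2)$, and put*
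$$L^*=c\,d\log\frac1{d\sqrt\phi}.$$
*There are $B\in\mathcal B(n,d,\phi)$ and coordinates $i,j$ such that, for $z_0=0$,*
$$d_{TV}(\hat z,z)\ge0.99\qquad\text{and}\qquad\mathbb E[\hat z(i)\hat z(j)]-\mathbb E[z(i)z(j)]\ge\frac1{50}$$
*in each of the following cases:*

1. *$\hat z$ is the output of the snapping walk on $B$ with tolerance $2^{-L}$, for any integer $4\le L\le L^*$.*
2. *$\hat z$ is the output of the exact walk on a certain $B'\in\mathcal B(n,d,\phi)$ that differs from $B$ in $O(1)$ entries, each by at most $2^{-L^*}$.*

*If $\sqrt\phi$ is a power of two, then every entry of $B$ is an $O(\log d)$-bit integer times a power of two.*

Thus a single input, exactly representable with short significands, defeats every dyadic tolerance in an exponentially wide range. Case 2 shows that the law itself is ill-conditioned as a function of the input.

**Corollary 2.4** (Sufficient and necessary accuracy). *On $\mathcal B(n,d,\phi)$, accuracy*
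$$L\ge\frac{3d}{2}\log\Big(1+\frac n{d\phi}\Big)+\log\frac{22n^4}{\delta\sqrt\phi}$$
*guarantees $d_{TV}(\hat z,z)\le\delta$. For fixed $0<\delta<0.99$, $d\ge d_0$ and $\phi\le n^{-3}$, the least accuracy with this guarantee is $\Theta(d\log(1/\phi))$.*

*Proof.* Take $\sigma=\sqrt\phi$. The matrix $B^\top B/\phi-I$ has rank at most $d$ and trace at most $n/\phi$. The AM-GM inequality gives $G^2\le(1+n/(d\phi))^d$. Also $\eta\le3n^22^{-L}/\sqrt\phi$, so the first claim follows from Theorem 2.2. If $\phi\le n^{-3}$, then $1/(d\sqrt\phi)\ge\phi^{-1/6}$, and Theorem 2.3 gives the matching lower bound. ∎

With boundedly many covariates and constant $\phi$, logarithmic accuracy therefore preserves the whole design. With $d=n$ and $\phi=n^{-4}$, the requirement is $\Theta(n\log n)$.

Our last result removes $G$ altogether. For $0<\rho\le1/2$, consider two ways of perturbing an input.

- **(a) Random start.** $B$ is fixed and $z_0=\bar z+\xi$, where $\|\bar z\|_\infty\le1-\rho$ and $\xi$ is uniform on $[-\rho,\rho]^n$.
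- **(b) Random lengths.** $z_0=0$ and $B=\bar B\operatorname{diag}(r)$, where $r$ is uniform on $[1-\rho,1]^n$. Here we take $\sigma=\sigma_{\min}(\bar B)/2$.

Two walks use the *same seed* if they share $\pi$ and independent uniform variables $U_t\in[0,1]$, and each takes the positive branch at step $t$ exactly when $U_t$ is below its own branch probability.

**Theorem 2.5** (Smoothed stability). *In either model, run the exact walk and any finite-precision walk on the perturbed input with the same seed. Then, over the perturbation and the seed,*
$$\Pr[\hat z\ne z]\le n\varepsilon_{pr}+4\Big(\frac{n^5\eta}{\rho^2\sigma}\Big)^{1/3}.$$
*In particular, accuracy $O(\log(n/(\rho\sigma\delta)))$ gives $\hat z=z$ with probability at least $1-\delta$.*

The comparison is with the exact walk on the perturbed input. Measuring discrepancy against the original input instead changes the discrepancy vector by at most $n\rho$ in Euclidean norm. The choice $\rho=n^{-2}$ therefore costs almost nothing in balance.

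## 3 Comparing the Exact and Finite-Precision Walks

**Error sources.** We use the model of Anand, van den Brand and Chen, reading its requirements as applying to both branches of each step. The walk starts at $\hat z_0=z_0$ and uses the same pivot rule as the exact walk.

At a state $\hat z_t$ with pivot $p$, let $u$ be the exact direction for that state. The computed direction $\hat u_t$ vanishes on frozen coordinates and satisfies
$$\hat u_t(p)=1,\qquad\|B(\hat u_t-u)\|_2\le\varepsilon_{LS}.$$
There are computed step lengths $\hat\delta_t^\pm\in(0,2]$ and two candidate successors
$$\hat z_t^\pm=\hat z_t\pm\hat\delta_t^\pm\hat u_t+\varepsilon_t^\pm,\qquad\|\varepsilon_t^\pm\|_\infty\le\varepsilon_{iter}.$$
Each candidate lies in the cube, leaves frozen coordinates unchanged, and freezes at least one more coordinate. The probability of choosing $\hat z_t^+$ is within $\varepsilon_{pr}$ of $\hat\delta_t^-/(\hat\delta_t^++\hat\delta_t^-)$.

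All these quantities may depend arbitrarily on the input and the history. If the implementation has internal randomness, we condition on it.

**Analysis framework.** Both upper bounds use one observation. Up to the error $\eta$, the coordinates that have neither frozen nor served as pivot are determined by the others, regardless of the route the walk has taken.

A *position* of a walk means a state, a candidate successor, or a point on the segment of its current step before the update error is added.

**Lemma 3.1.** *Let $y$ and $\hat y$ be positions of the exact and finite-precision walks from the same start, and let $\Delta=\hat y-y$. Suppose that every coordinate in $S$ was active and not the pivot in every step leading to either position. Then, with $T=[n]\setminus S$,*
$$\|\Delta_S+B_S^\dagger B_T\Delta_T\|_2\le\eta .$$

*Proof.* By the normal equations, the exact direction $u$ of each such step satisfies $B_S^\top Bu=0$. Hence $B_S^\dagger Bu=0$, and only the error terms contribute to $B_S^\dagger B\Delta$. There are at most $n$ steps, and the error of each has an image under $B$ of norm at most $2\varepsilon_{LS}+n\varepsilon_{iter}$. Since $\|B_S^\dagger\|_2\le1/\sigma$, we get $\|B_S^\dagger B\Delta\|_2\le\eta$. Finally, $B_S^\dagger B\Delta=\Delta_S+B_S^\dagger B_T\Delta_T$. ∎

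**Bounding the error.** Lemma 3.1 shows that errors do not compound while the two walks freeze the same coordinates. For Theorem 2.5, it then suffices to show that near-ties between freezing events are rare.

For Theorem 2.2, we must allow the frozen sets to differ. If a coordinate is frozen in only one walk, its disagreement is essentially a nonnegative martingale, so it does not grow in expectation. Growth can occur only when a new coordinate leaves $S$, and these growth factors telescope to a determinant.

**The cascade.** The lower bound shows that this growth can occur repeatedly. It uses a chain of pairs $(x_k,y_k)$ whose distances to the boundary increase geometrically with $k$. While $y_k$ is active, it absorbs any disturbance of $x_k$. Once both are frozen, their least-squares residual pushes the next pair into the boundary. The exact walk leaves the chain at rest, but freezing the first pair sets off all the others.

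## 4 Conclusion

Preserving the distribution of the Gram-Schmidt Walk can require exponentially more bits than preserving its concentration. The gap disappears for designs with few covariates, and for any polynomially conditioned input after slight smoothing.

Our lower bound needs $\phi=O(1/d^2)$, so the worst case for constant $\phi$ and many covariates remains open. Our upper bounds do not cover rank-deficient inputs. We have not optimized constants or polynomial factors, and we report no experiments.

---

**Outline of the Appendix**

- Appendix A gives a linear-algebraic lemma.
- Appendix B proves the upper bounds, Theorems 2.2 and 2.5.
- Appendix C proves the lower bound, Theorem 2.3.

## A Auxiliary Lemmas

Write $B^\top B=\sigma^2(I+V^\top V)$ with $V=[v_1,\dots,v_n]$, and define
$$H_S=I+V_SV_S^\top,\qquad w_i(S)=(v_i^\top H_S^{-1}v_i)^{1/2}.$$
Then $w_i(S)\le\|v_i\|_2\le1/\sigma$ and $1\le\det H_S\le\det H_{[n]}=G^2$.

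**Lemma A.1.** *Let $j\in S$, $S'=S\setminus\{j\}$ and $\ell=w_j(S)^2$. Then:*

1. *$\det H_{S'}=(1-\ell)\det H_S$, and in particular $\ell<1$.*
2. *$w_i(S')\le(1-\ell)^{-1/2}w_i(S)$ for every $i$.*
3. *$|(B_S^\dagger b_i)(j)|\le\sqrt\ell\,w_i(S)$ for every $i\notin S$.*

*Proof.* We have $H_{S'}=H_S-v_jv_j^\top$. The matrix determinant lemma gives the first claim. The inequality $v_jv_j^\top\preceq\ell H_S$ gives the second. For $i\notin S$,
$$B_S^\dagger b_i=(I+V_S^\top V_S)^{-1}V_S^\top v_i=V_S^\top H_S^{-1}v_i.$$
The $j$th entry is $v_j^\top H_S^{-1}v_i$, so the third claim follows from Cauchy-Schwarz. ∎

## B Missing Proofs

### B.1 Proof of Theorem 2.2

Fix $\pi$. Replace each branch probability of the finite-precision walk by $\hat\delta_t^-/(\hat\delta_t^++\hat\delta_t^-)$. A step-by-step coupling shows that this changes the output law by at most $n\varepsilon_{pr}$. We may therefore assume $\varepsilon_{pr}=0$. Write $\varepsilon=\varepsilon_{iter}$.

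**The coupling.** We advance the walks in *moves*, allowing a walk to pause partway through a step. A walk updates its frozen set only when it completes a step.

Let $p$ be the first coordinate in $\pi$ that is active in at least one walk. The walks in which $p$ is active have pivot $p$, and they take part in the move. Any other walk waits.

Each participating walk has an interval of further displacements along its direction, bounded by the two endpoints of its current step. The intersection of these intervals has $0$ in its interior. Choose one of the two endpoints of the intersection so that the choice has mean zero, and displace every participating walk by that amount. A walk that reaches an endpoint of its own step adds its update error, if any, and completes the step.

Every move completes a step of some walk, so there are at most $2n$ moves. Within one step of either walk, the displacement is a bounded martingale that ends at one of the two endpoints. This forces the correct branch probabilities, so both walks have the correct laws.

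Let $\Delta$ be the current difference of positions. We maintain a set $S$, initially $[n]$. Before each move, we *remove* from $S$, one at a time, every coordinate that is frozen in either walk or is the pivot of that move. After the last move, we remove all remaining coordinates. Lemma 3.1 applies to the current $S$ just before every removal.

**Effect of a move.** We claim that for $i\notin S$, conditionally on the past, a move increases $|\Delta(i)|$ by at most $3\varepsilon$ in expectation. The update error accounts for at most $\varepsilon$. For the displacement, there are three cases.

- If $i$ is frozen in both walks, then $\Delta(i)$ does not change.
- If $i$ is active in both, then it is the pivot. Both directions have $i$th entry one, so $\Delta(i)$ does not change.
- Otherwise, $i$ is frozen at some $s\in\{\pm1\}$ in one walk and has value $y$ in the other. The endpoints of every step lie within $\varepsilon$ of the cube, so $|y|\le1+\varepsilon$ throughout. Hence $1-sy\le|\Delta(i)|\le1-sy+2\varepsilon$. The change in $y$ has mean zero, so the expected increase is at most $2\varepsilon$.

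This proves the claim.

**Effect of a removal.** Define
$$\Psi=\sum_{i\notin S}w_i(S)|\Delta(i)|,\qquad\Phi=\Big(\frac{\det H_S}{G^2}\Big)^{3/2}\Psi .$$
When $j$ is about to be removed, Lemmas 3.1 and A.1 give
$$|\Delta(j)|\le\eta+\sqrt\ell\,\Psi,\qquad\ell=w_j(S)^2.\tag{1}$$
By Lemma A.1, the new value of $\Psi$ is at most
$$(1-\ell)^{-1/2}\big(\Psi+\sqrt\ell\,(\eta+\sqrt\ell\,\Psi)\big)\le(1-\ell)^{-3/2}(\Psi+\eta).$$
Since $\det H_S$ is multiplied by $1-\ell$, a removal increases $\Phi$ by at most $\eta$.

**Combining the bounds.** Initially $\Phi=0$, and there are $n$ removals. Each of the at most $2n$ moves increases $\Phi$ by at most $3n\varepsilon/\sigma\le3\eta/n$ in conditional expectation. By optional stopping, at every stopping time of the sequence of moves and removals,
$$\mathbb E\Psi\le G^3\,\mathbb E\Phi\le(n+6)G^3\eta .$$
Apply this just before $j$ is removed. Using (1), and then the claim for all later moves, we obtain
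$$\mathbb E|\hat z(j)-z(j)|\le\eta+(n+6)G^3\eta+6n\varepsilon\le(n+13)G^3\eta .$$
Distinct colorings differ by $2$ in some coordinate. Therefore
$$\Pr[\hat z\ne z]\le\tfrac12n(n+13)G^3\eta\le7n^2G^3\eta.$$
Averaging over $\pi$ completes the proof. ∎

### B.2 Proof of Theorem 2.5

Fix $\pi$ and $0<\gamma<1$. A state is *clear* if all its active coordinates have absolute value less than $1-\gamma$. A run of the exact walk is *clear* if all its states are clear and each step freezes exactly one coordinate.

**Lemma B.1.** *In either model, the exact run fails to be clear with probability at most $n^2\gamma/\rho$.*

*Proof.* In model (a), put $Y_t=z_t-z_0$. This walk starts at $0$ and uses the directions of $B$. Its $j$th coordinate freezes at the walls $\pm1-z_0(j)$.

In model (b), put $Y_t=\operatorname{diag}(r)z_t$. Its directions are positive multiples of those of $\bar B$, and rescaling a direction does not change the law of a step. Its $j$th coordinate freezes at the walls $\pm r(j)$.

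In both cases, $Y$ is the walk for a fixed matrix in a box whose $n$ pairs of walls are independent. Realize it as $dY=u\,dW$, where $W$ is a Brownian motion independent of the walls and $u$ is recomputed whenever a coordinate reaches a wall. Call time zero and the freezing times *knots*. By the exit law of Brownian motion from an interval, the values at the knots have the law of the walk.

Let $Y^{(j)}$ be the same process with the walls of coordinate $j$ deleted. It has at most $n$ knots and is independent of those walls. It agrees with $Y$ up to and including the time at which $j$ freezes in $Y$.

Suppose the run is not clear. Then, for some $j$, there is a knot of $Y^{(j)}$ at which its $j$th coordinate lies between the walls of $j$ and within $\gamma$ of one of them. This includes ties: if $j$ freezes together with another coordinate, that time is a knot of $Y^{(j)}$, and the distance is zero.

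Condition on $Y^{(j)}$. At any one knot, this event has probability at most $\gamma/\rho$ in either model. A union bound over coordinates and knots proves the lemma. ∎

Say that the walks *agree* at step $t$ if they have the same frozen coordinates with the same signs, and their common pivot $p$, if there is one, satisfies $|\hat z_t(p)-z_t(p)|\le2\eta/\gamma$.

**Lemma B.2.** *Suppose that $\eta\le\gamma^2\sigma/6$, that the walks agree at step $t$, and that $z_t$ is clear. Then their branch probabilities differ by at most $\varepsilon_{pr}+3\eta/(\gamma^2\sigma)$. If they take the same branch, the exact step freezes exactly one coordinate, and $z_{t+1}$ is clear, then they agree at step $t+1$.*

*Proof.* Drop the index $t$ from the step data. Let $A$ be the common active set, and put $S=A\setminus\{p\}$ and $\alpha=\hat z_t(p)-z_t(p)$. We have $\|u\|_2\le\|Bu\|_2/\sigma\le1/\sigma$, and so
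$$\gamma\sigma\le\delta^\pm\le2.$$

We treat the positive branch, since the negative one is symmetric. Let
$$\beta=\hat z_t^+(p)-z_t(p)=\alpha+\hat\delta^++\varepsilon^+(p).$$
The frozen coordinates agree and $u_S=-B_S^\dagger b_p$. Lemma 3.1 therefore gives
$$\|\hat z_t^+-(z_t+\beta u)\|_2\le\eta .\tag{2}$$

The function $\psi(x)=\max_{j\in A}|z_t(j)+xu(j)|$ is convex, with $\psi(0)<1-\gamma$ and $\psi(\delta^+)=\psi(-\delta^-)=1$. The candidate $\hat z_t^+$ is feasible and freezes a new coordinate, so (2) implies $|\psi(\beta)-1|\le\eta$.

We first check that $\beta>0$. We have $\beta>-3\eta/\gamma\ge-\delta^-/2$. On $[-\delta^-/2,0]$, convexity gives $\psi\le1-\gamma/2<1-\eta$, which rules out $\beta\le0$.

For $x\ge0$, convexity also gives $|\psi(x)-1|\ge\gamma|x-\delta^+|/\delta^+$. Consequently
$$|\beta-\delta^+|\le2\eta/\gamma,\qquad|\hat\delta^+-\delta^+|\le5\eta/\gamma .\tag{3}$$
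The same bound holds for $\hat\delta^-$. Thus
$$\Big|\frac{\hat\delta^-}{\hat\delta^++\hat\delta^-}-\frac{\delta^-}{\delta^++\delta^-}\Big|\le\frac{5\eta/\gamma}{\delta^++\delta^-}\le\frac{3\eta}{\gamma^2\sigma},$$
which proves the first claim.

If both walks take the positive branch, then (2) and (3) give
$$\|\hat z_{t+1}-z_{t+1}\|_\infty\le\frac{3\eta}{\gamma\sigma}\le\frac\gamma2.$$
Every coordinate active in the clear state $z_{t+1}$ is therefore active in $\hat z_{t+1}$. The finite-precision step must freeze some coordinate, so it freezes the same one as the exact step, with the same sign.

If the pivot remains active, (3) gives the required bound on its error. If the pivot freezes, then $\beta=\delta^+$, and (2) bounds the error of the new pivot by $\eta$. ∎

*Proof of Theorem 2.5.* The walks agree at step $0$. With the same seed, they take different branches only if $U_t$ falls between their branch probabilities. Lemmas B.1 and B.2 give, whenever $\eta\le\gamma^2\sigma/6$,
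$$\Pr[\hat z\ne z]\le\frac{n^2\gamma}{\rho}+n\varepsilon_{pr}+\frac{3n\eta}{\gamma^2\sigma}.$$
This also holds if $\eta>\gamma^2\sigma/6$ or $\gamma\ge1$, because the right side then exceeds one. Choose $\gamma=(\rho\eta/(n\sigma))^{1/3}$, or let $\gamma\to0$ if $\eta=0$. ∎

## C Lower Bound

### C.1 The construction

Let $N,q\ge4$ be powers of four. Set
$$K=16Nq,\qquad M=255(2N+4),\qquad D_{N+1}=\tfrac1{16},$$
$$D_k=\frac{q^{k-N}}{4K},\qquad\theta_k=\frac12+\frac k{8N}\qquad(1\le k\le N).$$
Note that $K\ge64N$, $M\le12K$, $\theta_k\le5/8$ and $\sum_{k\le N}KD_k\le1/3$.

There are $2N+4$ *gadget* coordinates:

- a hub $g$;
- two clocks $h,h'$;
- pairs $(x_k,y_k)$ for $1\le k\le N$;
- a readout $x_{N+1}$.

There are also $M$ *driver* coordinates $s_1,\dots,s_M$. For a parameter $0\le\lambda\le2D_1$, define the linear forms
$$\omega_0=\lambda g/K,\qquad\omega_k=x_k-y_k-D_k(\theta_kh'-g)\quad(1\le k\le N).$$
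The square matrix $A_\lambda$ has one row for each coordinate, given by the following linear forms.

| Coordinate | Row |
|---|---|
| $g$ | $\sqrt K\,g$ |
| $h$ | $\sqrt K\,(h-2g)$ |
| $h'$ | $\sqrt K\,(h'-2g)$ |
| $x_k$, for $k\le N+1$ | $x_k-h+D_kh'-K\omega_{k-1}$ |
| $y_k$, for $k\le N$ | $K\omega_k$ |
| $s_i$ | $32\sqrt K\,(s_i-g/4)$ |

It is lower triangular with nonzero diagonal in the order $g,h,h',x_1,y_1,\dots,x_{N+1},s_1,\dots,s_M$.

Every entry of $A_0$ is an $O(\log N)$-bit integer times a power of two. In particular, for $2\le k\le N$, the coefficient of $h'$ in row $x_k$ is $D_k(8N+2k-1)$.

**Lemma C.1.** *The columns of $A_\lambda$ have norm at most $32K$, and $\sigma_{\min}(A_\lambda)\ge1/6$.*

*Proof.* The squared norm of column $g$ is at most $9K+1+64MK\le1024K^2$. The pair and readout columns have squared norm at most $2K^2+1$. The clock columns have squared norm at most $K+N+1$, and the driver columns have squared norm $1024K$.

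Now suppose that $\|A_\lambda z\|_2\le1$. The first three rows give $|g|\le K^{-1/2}$ and $|h|,|h'|\le3K^{-1/2}$. Each $x_k$ equals $h-D_kh'$ plus the value of its own row plus $K\omega_{k-1}$. Hence
$$\|x\|_2\le2+7\sqrt{(N+1)/K}\le3.$$
The definition of $\omega_k$ then gives $\|y\|_2\le4$. Finally,
$$\|s\|_2\le\tfrac14\sqrt{M/K}+\frac1{32\sqrt K}\le1.$$
Altogether, $\|z\|_2\le6$. ∎

### C.2 The first pivot phase

Start at $0$, and condition on the first pivot $p$ being a driver. We consider the exact walk and snapping walks with $\tau\le1/16$. Call a state *ordered* if its frozen coordinates form an initial segment of the list $h,h',x_1,y_1,\dots,x_{N+1}$.

**Lemma C.2.** *At an ordered state, $u(g)>0$, and $u$ annihilates the row of every active coordinate other than $g$ and $p$. If all states so far are ordered, then along the current line every driver stays in $[-5/16,5/16]$ as long as the gadget coordinates stay in $[-1,1]$.*

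*Proof.* The rows of frozen coordinates involve only frozen coordinates and $g$. For any value of $u(g)$, forward substitution makes the rows of all active coordinates other than $g$ and $p$ vanish. The remaining objective is $1024K(1-u(g)/4)^2+a\,u(g)^2$ for some $a>0$. Its minimizer is positive, which proves the first claim. In particular, every driver other than $p$ equals $g/4$.

Let $\tilde z$ be the sum of the moves so far, omitting the snapping corrections. A snapped coordinate of $\tilde z$ keeps its value from just before it was snapped, so the gadget coordinates of $\tilde z$ lie in $[-1,1]$.

The hub has been active and not the pivot throughout. The normal equations therefore give $\langle A_\lambda e_g,A_\lambda\tilde z\rangle=0$. The driver rows contribute $-256K(s_p-g/4)$ to this inner product. Since $|\omega_k|\le3$, the gadget rows contribute at most
$$K+12K+\sum_{k\le N}KD_k(3K+4K)+1\le16K$$
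in absolute value. Thus $|s_p-g/4|\le1/16$. ∎

While the states are ordered, no driver ends a step or is snapped, and we may parametrize the motion by $g$. The *speed* of a quantity is its derivative with respect to $g$. The *gap* of a coordinate is its distance to $+1$.

Once the clocks are frozen, Lemma C.2 gives the following rules.

- For $k\ge1$, the speed of $\omega_k$ is $0$ if $y_k$ is active, and $D_k$ if $y_k$ is frozen. The speed of $K\omega_0$ is $\lambda$.
- An active $x_k$ has the speed of $K\omega_{k-1}$.
- An active $y_k$ has the speed of $x_k$ plus $D_k$.

In particular, all pair and readout speeds lie in $[0,1/2]$.

**Lemma C.3.** *Condition on the first pivot being a driver. The output of the exact walk on $A_0$ satisfies $\mathbb E[g\,x_{N+1}]=15/32$. In contrast, $\mathbb E[g\,x_{N+1}]\ge1/2$ for each of the following:*

1. *the snapping walk on $A_0$, where $\tau\in[2D_1,1/16]$ is a power of two;*
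2. *the exact walk on $A_{\lambda_*}$, where $\lambda_*=D_1/(\frac12+\frac1{16N})$.*

*Proof.* **The first step.** For $\lambda=0$, the first step follows the line
$$h=h'=2g,\qquad x_k=2g(1-D_k),\qquad y_k=2g\big(1-D_k(\theta_k+\tfrac12)\big).$$
For $\lambda=\lambda_*$, the only change to these formulas is that $\lambda_*g$ is added to $x_1$ and $y_1$. In both cases, the step ends when the clocks freeze at $g=\pm1/2$.

All three walks are symmetric under $z\mapsto-z$, so assume $g=1/2$. For $\lambda=0$, the gap of $x_k$ is now $D_k$. The gap of $y_k$ is $D_k(1+\theta_k-g)$, which lies in $(D_k,\frac98D_k]$.

**The exact walk on $A_0$.** In the second step, every $x_k$ has speed zero. The gap of $y_k$ is $D_k(1+\theta_k-g)$, which lies in $(0,3D_k)$ for all $g\in[-1,1]$. The step therefore ends with $g=\pm1$, where $\mathbb Eg=1/2$ and $x_{N+1}=15/16$. The readout is a martingale afterwards, so $\mathbb E[g\,x_{N+1}]=15/32$.

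**Starting the cascade.** For the other two walks, follow the run that takes the positive branch at every step. Put $\tau=0$ in case 2. For $1\le k\le N$, let $(P_k)$ denote the following condition on a state:

- exactly the clocks and the first $k$ pairs are frozen, all at $+1$;
- $1/2\le g\le\theta_k$;
- for $j>k$, the gap of $x_j$ is $D_j\ge\tau$, and the gap of $y_j$ (for $j\le N$) is $D_j(1+\theta_j-g)$.

In case 1, both $D_k$ and $\tau$ are powers of two. After the first step, $x_k$ is therefore snapped if and only if $y_k$ is. The first pair is snapped and the readout is not. Hence $(P_k)$ holds for some $k\ge1$.

In case 2, the second step has $x_1=1-D_1+\lambda_*g$ and $y_1=x_1-D_1(\theta_1-g)$. So $x_1$ freezes at $g=\frac12+\frac1{16N}<\theta_1$. In the next step, $y_1$ freezes at $g=\theta_1$, and $(P_1)$ holds.

**Propagating the cascade.** Suppose $(P_k)$ holds with $k<N$. The coordinate $x_{k+1}$ has speed $KD_k$. It reaches $+1$ after $g$ increases by
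$$\frac{D_{k+1}}{KD_k}=\frac1{16N}.$$
Throughout this motion $g<\theta_{k+1}$, and
$$y_{k+1}=x_{k+1}-D_{k+1}(\theta_{k+1}-g)<x_{k+1}.$$
Every later $x_j$ is stationary, and every later $y_j$ has gap at least $D_j\ge\tau$. The step therefore freezes $x_{k+1}$.

If $y_{k+1}$ is now snapped, then $(P_{k+1})$ holds. Otherwise it moves at speed $D_{k+1}$ in the next step and freezes at $g=\theta_{k+1}$, and again $(P_{k+1})$ holds.

By induction, we reach $(P_N)$. The readout now has gap $1/16$ and speed $KD_N=1/4$. It freezes at $+1$ when $g\le5/8+1/4=7/8$. The next step freezes the hub.

**The negative branches.** At every state above, the active pair and readout coordinates are at least $15/16$. Their speeds lie in $[0,1/2]$, so they stay strictly inside $(-1,1)$ while $g$ decreases to $-1$. Any negative branch therefore ends with $g=-1$.

It follows that the output has $g=+1$ only if it has $x_{N+1}=+1$. Hence $g\,x_{N+1}\ge g$ in every run. The hub is never snapped, so it is a martingale, and $\mathbb E[g\,x_{N+1}]\ge\mathbb Eg=1/2$. ∎

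### C.3 Proof of Theorem 2.3

The first pivot is a driver with probability $255/256$. By Lemma C.3, each perturbed walk increases the unconditional expectation of $g\,x_{N+1}$ by at least
$$\frac{255}{256}\cdot\frac1{32}-\frac2{256}>\frac1{50}.\tag{4}$$

Let $m=2^{17}$, and choose the parameters as follows.

- $N$ is the largest power of four with $768mN\le d$. For $d_0$ large enough, $N\ge4$. Moreover $N\ge cd$, where $c=1/(3072m)$.
- $q$ is the largest power of four with $3072Nq\le\phi^{-1/2}$. Since $12288N\le d\le\phi^{-1/2}$, we have $q\ge4$ and $q\ge1/(d\sqrt\phi)$.

These choices give
$$2D_1\le q^{-N}\le2^{-L^*}.$$

Let $B$ be block diagonal, with $m$ copies of $A_0/(32K)$ followed by a block $\sqrt\phi\,I$ that brings the dimension to $n$. Define $B'$ in the same way from $A_{\lambda_*}$. Rescaling a matrix does not change its walk.

The $m$ copies occupy $256(2N+4)m\le d$ coordinates. By Lemma C.1, their columns have norm at most one, and their singular values are at least $1/(192K)\ge\sqrt\phi$. Thus $B,B'\in\mathcal B(n,d,\phi)$. The two matrices differ in $m$ entries, each by at most $\lambda_*\le2^{-L^*}$. The claim about the entries of $B$ follows from Section C.1. Every tolerance in case 1 lies in $[2D_1,1/16]$, so (4) applies and proves the correlation bound.

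On a block diagonal matrix, each direction is supported on the pivot's block, and $\pi$ induces independent uniform orders on the blocks. The $m$ copies therefore evolve independently, with or without snapping.

Consider the average of $g\,x_{N+1}$ over the copies. By (4), its means under the two laws differ by more than $1/50$. Place a threshold halfway between them. By Hoeffding's inequality, under either law the average falls on the wrong side of the threshold with probability at most $\exp(-m/20000)<0.005$. Hence $d_{TV}(\hat z,z)\ge0.99$. ∎
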